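\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Tb}{\overline{\Theta}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Kb}{\overline{\mathbf{K}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}

\title{Certainty Equivalence is Nearly Minimax for Linear Quadratic Control\\ within a Near-Optimal Radius}
\author{Claude}
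\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a design that accounts for model uncertainty can gain over the \emph{certainty equivalent controller}, for the Linear Quadratic Regulator (LQR) and the Linear Quadratic Gaussian (LQG) problem with positive definite cost and noise matrices. We prove a triangle inequality for the sub-optimality gap. It shows that on \emph{every} uncertainty set that contains the model and lies within distance $\delta r$ of it, where $\delta<1$, the worst-case gap of certainty equivalence is at most $C(\delta)$ times that of the best linear time-invariant controller. The factor $C(\delta)=4+O(\delta)$ depends on nothing else, and there is no additive error term. Distances are weighted by the cost and noise matrices. For state space models with identity weights, $1/r=\gamma(5+\pi^{-1}\log\gamma)$, where $1/\gamma$ is the largest radius of dynamic uncertainty that linear time-invariant controllers can tolerate. For LQR, neither $4$ nor $\pi$ can be improved: for every $\delta>1$ there are models for which a parameter error of size at most $\delta r$ destabilizes the certainty equivalent controller, while a robust controller has a bounded gap.
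\end{abstract}

\section{Introduction}

A designer who has fitted a model to an unknown system can either optimize for the model or hedge against its errors. Mania, Tu, and Recht \cite{mania} showed that for Linear Quadratic (LQ) control the first option, certainty equivalence, has a sub-optimality gap that is quadratic in the model error. Their guarantee needs a far more accurate model than the linear guarantee for robust synthesis of Dean et al.\ \cite{dean}. They took this as evidence that robustness matters at moderate error levels, and they asked for the minimax rates of LQR and LQG as a way to understand the tradeoff. Certainty equivalence has since been shown to be optimal for large samples \cite{wagenmaker,lee}. Those results rest on Taylor expansions and take effect only after a long burn-in, so they leave the moderate regime open \cite{fujinami}.

In this work we compare certainty equivalence with all linear time-invariant (LTI) controllers directly, without an expansion. Our main result is a triangle inequality: if any controller is nearly optimal for both the model and the true system, then the certainty equivalent controller is nearly optimal for the true system, provided that it stabilizes that system with some margin. Consequently, on any uncertainty set within its stability margin, certainty equivalence attains the minimax gap up to a constant. This holds for every instance and every shape of the set, for both LQR and LQG, and the constant tends to $4$ as the set shrinks.

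A robust design can therefore win by more than a constant only when the set approaches or exceeds that margin. We show that the margin is always within a logarithmic factor of the best one achievable, and for LQR we find the worst case of this factor together with its leading constant. Throughout, the cost and noise matrices are positive definite and model errors are measured in the norm that they define. Controllers that keep adapting after deployment are outside our comparison.

Section~\ref{sec:lqr} states the results for LQR, draws consequences for learning from data, and proves the triangle inequality from a property of optimal closed loops. Section~\ref{sec:lqg} treats LQG. Section~\ref{sec:loops} establishes that property and the bound on the margin, for both problems at once. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions.

\section{Main Results for the Linear Quadratic Regulator}
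\label{sec:lqr}

Consider the system $x_{t+1}=Ax_t+Bu_t+w_t$, with i.i.d.\ noise $w_t\sim\mathcal N(0,\Sigma_w)$, and the long run average of the cost $x_t^\top Qx_t+u_t^\top Ru_t$.

\begin{assumption}\label{ass}
The cost matrices and noise covariances are positive definite, and they are the same for all plants being compared.
\end{assumption}

We call these matrices the \emph{weights}, and we keep Assumption~\ref{ass} in force throughout. Transfer matrices are real rational functions of the unit delay $\zeta$. Such a function is \emph{causal} if it has no pole at $0$, and \emph{stable} if it has no pole in $|\zeta|\le1$. Let $\mu$ be normalized arc length on the unit circle, and let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and
\[
\norm{F}_\infty=\max_{|\zeta|=1}\norm{F(\zeta)},\qquad \norm{F}_p^p=\int\sum_i\sigma_i(F(\zeta))^p\,d\mu\quad(p=2,4).
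\]

Put $z=(x,u)$. After shifting the index of the noise, the dynamics read $x=\Theta z+w$ with $\Theta=\zeta[A\;\,B]$. We call this a \emph{state space plant}. To allow for unmodeled dynamics, a \emph{plant} is any stable $\Theta$ with $\Theta(0)=0$. A \emph{controller} is any causal $K$, of any order, acting by $u=Kx$. With $\bK=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$, $\cQ=\diag(Q,R)$, and $\Sigma=\Sigma_w$, the weighted closed loop is
\begin{equation}\label{eq:T}
T(K,\Theta)=\cQ^{1/2}\,\bK(I-\Theta\bK)^{-1}\,\Sigma^{1/2}.
\end{equation}
We say that $K$ \emph{stabilizes} $\Theta$ if $T(K,\Theta)$ is stable. The average cost is then $J(K,\Theta)=\norm{T(K,\Theta)}_2^2$. A stabilizable plant has a unique optimal controller $K_\star(\Theta)$, with cost $J_\star(\Theta)$. For a state space plant it is the usual Riccati gain. We study
\[
\gap(K,\Theta)=J(K,\Theta)-J_\star(\Theta),
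\]
which is $+\infty$ when $K$ does not stabilize $\Theta$. Given a model $\Th$, the certainty equivalent controller is $\Kh=K_\star(\Th)$. Model errors are measured by
\[
\dist(\Theta,\Th)=\norm{\Sigma^{-1/2}(\Theta-\Th)\cQ^{-1/2}}_\infty .
\]
For state space plants with identity weights this is the spectral norm of $[A-\widehat A\;\;B-\widehat B]$.

Our first result is a meta theorem, in which the margin of $\Kh$ appears as a hypothesis.

\begin{theorem}\label{thm:meta}
Let $\Th$ be stabilizable, let $\dist(\Theta,\Th)\le\varepsilon$, and let $0\le\delta<1$. Suppose that $\Kh$ stabilizes $\Theta$ and that $\varepsilon\norm{T(\Kh,\Theta)}_\infty\le\delta/(1-\delta)$. Both conditions hold if $\varepsilon\norm{T(\Kh,\Th)}_\infty\le\delta$. Then every controller $K$ satisfies
\begin{equation}\label{eq:triangle}
\sqrt{\gap(\Kh,\Theta)}\le(1+\sqrt2\,\delta)\left(\sqrt{\gap(K,\Theta)}+\frac{\sqrt{\gap(K,\Th)}}{(1-\delta)^2}\right).
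\end{equation}
\end{theorem}

Nothing is assumed about the order or the stability margins of the competitor $K$. The bound also has no remainder term, so it stays informative when the quadratic term of the gap is small or absent.

To make the hypothesis explicit, let $\Tb=\Sigma^{-1/2}\Theta\cQ^{-1/2}$ and $S=Q^{1/2}\Sigma_w^{1/2}$, and define
\begin{equation}\label{eq:r}
\gamma(\Theta)=\inf_{K\text{ stabilizing}}\norm{T(K,\Theta)}_\infty,\qquad
\Lambda(\Theta)=\norm{S^{-1}}+\Big\lVert\frac{d}{d\zeta}\frac{\Tb}{\zeta}\Big\rVert_\infty,\qquad
r(\Theta)=\frac{1}{\gamma\left(5+\frac1\pi\log(\gamma\Lambda)\right)}.
\end{equation}
Since $S$ is a block of $T(0)$, we always have $\gamma\Lambda\ge1$. For a state space plant the derivative vanishes, and with identity weights $\Lambda=1$. By the small gain theorem and its converse \cite{zdg}, $1/\gamma(\Th)$ is the supremum of the radii for which a single controller stabilizes every plant in the ball around $\Th$. The radius $r$ is not much smaller. It exceeds a tenth of $1/\gamma$ whenever $\gamma\Lambda\le10^6$.

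The \emph{minimax gap} of a set of plants $\cU$ is $\cM(\cU)=\inf_K\sup_{\Theta\in\cU}\gap(K,\Theta)$. It is the best guarantee available to an LTI design that knows $\cU$, whatever its computational cost.

\begin{theorem}\label{thm:minimax}
Let $\Th$ be stabilizable and let $0\le\delta<1$. Let $\cU$ be any set of plants that contains $\Th$ and lies within distance $\delta\,r(\Th)$ of it. Then $\Kh$ stabilizes every plant in $\cU$, and
\[
\cM(\cU)\le\sup_{\Theta\in\cU}\gap(\Kh,\Theta)\le C(\delta)\,\cM(\cU),\qquad
C(\delta):=(1+\sqrt2\,\delta)^2\left(1+\frac1{(1-\delta)^2}\right)^2 .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:margin} below gives $\norm{T(\Kh,\Th)}_\infty\le1/r(\Th)$. Hence Theorem~\ref{thm:meta} applies to every $\Theta\in\cU$. Both gaps on the right of \eqref{eq:triangle} are at most $\sup_{\cU}\gap(K,\cdot)$. Square, and take the infimum over $K$.
\end{proof}

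The set $\cU$ may be finite, structured, or nonconvex, and $\Th$ need not be its center. We have $C(\delta)=4+O(\delta)$ and, for example, $C(0.1)<7$. Neither the radius nor the limiting constant can be improved uniformly over models.

\begin{theorem}\label{thm:sharp}
Take identity weights.
\begin{enumerate}
\item[(a)] For every $\delta>1$ there are single-input state space models $\Th$, with $\norm{[\widehat A\;\,\widehat B]}\le2$ and $\gamma(\Th)$ arbitrarily large, such that $\Kh$ fails to stabilize a state space plant within distance $\delta\,r(\Th)$. The minimax gap of the whole ball of that radius is finite.
\item[(b)] For no $\delta\in(0,1)$ does Theorem~\ref{thm:minimax} hold with a constant smaller than $4$, even for pairs of scalar state space plants.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For state space models with identity weights and large $\gamma$, Theorems~\ref{thm:minimax} and~\ref{thm:sharp} locate a threshold at $\varepsilon\gamma\log\gamma=\pi$. Below any fixed fraction of it, no LTI design improves on certainty equivalence by more than a constant, on any instance. Above it, the improvement can be infinite.

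\subsection{Comparison to the guarantees of Mania et al.\ and Dean et al.}

Theorem~\ref{thm:minimax} identifies the minimax gap with the gap of $\Kh$. The next result, proved in Appendix~\ref{app:rate}, bounds the size of the latter in terms of the true plant.

\begin{theorem}\label{thm:rate}
Let $\Theta$ be stabilizable, put $\gamma_\star=\gamma(\Theta)$, and let $\dist(\Theta,\Th)\le\varepsilon$. If $\varepsilon\gamma_\star\big(5+\frac1\pi\log(\gamma_\star\Lambda(\Th))\big)\le\frac1{10}$, then $\Th$ is stabilizable and
\[
\gap(\Kh,\Theta)\le250\,(\varepsilon\gamma_\star)^2J_\star(\Theta).
\]
\end{theorem}

Consider state space plants with identity weights, and let $\kappa=(1+\norm{K_\star})\norm{(I-\zeta(A+BK_\star))^{-1}}_\infty$, so that $\kappa\ge\gamma_\star$. The robust method of Dean et al.\ \cite{dean} is guaranteed a relative gap of order $\varepsilon\kappa$ once $\varepsilon\kappa$ is below a constant. Theorem~\ref{thm:rate} gives the square of this bound, up to a constant, on a range of errors that is smaller by at most a logarithm. The large powers of system parameters that separate the two methods in \cite{mania} are thus not intrinsic. Ill-conditioned weights are another matter. In terms of unweighted parameter errors, our radius can shrink by the square roots of the condition numbers of $\cQ$ and $\Sigma$, which leaves more room for robust designs.

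The limit $1/\gamma$ refers to dynamic errors. A controller that only faces errors in the real matrices $(A,B)$ may tolerate a larger radius. The next result, proved in Appendix~\ref{app:real}, limits this gain in every dimension.

\begin{proposition}\label{prop:real}
Take identity weights and a state space model with $\norm{[\widehat A\;\,\widehat B]}\le b$, where $b>0$. If some controller stabilizes all state space plants within distance $\rho$ of $\Th$, then $\gamma(\Th)\le8(2b+\rho)/\rho^2$.
\end{proposition}

\subsection{Consequences for learning from data}

Taking $\cU$ to be a confidence set and $\Th$ the least squares estimate, Theorem~\ref{thm:minimax} compares certainty equivalence with every robust design on each data set for which the confidence set is small enough. The triangle inequality also applies to learners that never form a model.

\begin{corollary}\label{cor:proper}
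Let $0\le\delta<1$, and let $\cU$ be a nonempty set of stabilizable plants with $\dist(\Theta,\Theta')\le\delta\,r(\Theta')$ for all $\Theta,\Theta'\in\cU$. For every controller $K$ and every $\eta>0$ there is a model $\Th\in\cU$ such that
\[
\gap(K_\star(\Th),\Theta)\le C(\delta)\,\big(\gap(K,\Theta)+\eta\big)\qquad\text{for all }\Theta\in\cU .
\]
\end{corollary}

\begin{proof}
Choose $\Th$ with $\gap(K,\Th)\le\inf_{\cU}\gap(K,\cdot)+\eta$. Apply Proposition~\ref{prop:margin} and \eqref{eq:triangle}.
\end{proof}

So, once the plant is localized to such a set, the output of any algorithm can be replaced by a certainty equivalent controller at a constant loss on every plant simultaneously. In a Bayesian setting a suitable model can be drawn at random.

\begin{corollary}\label{cor:bayes}
Draw $\Theta$ from any prior on stabilizable state space plants of fixed dimensions, and collect data by any experiment. Let $\Theta'$ be a sample from the posterior, conditionally independent of $\Theta$ given the data. For $0\le\delta<1$, let $\mathcal E$ be the event $\dist(\Theta,\Theta')\le\delta\,r(\Theta')$. Then for every controller $K$ that is a measurable function of the data, and every $t>0$,
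\begin{align*}
\mathbb E\big[\gap(K_\star(\Theta'),\Theta)\,\mathbf 1_{\mathcal E}\big]&\le C(\delta)\,\mathbb E\,\gap(K,\Theta),\\
\mathbb P\big[\gap(K_\star(\Theta'),\Theta)>C(\delta)\,t\big]&\le2\,\mathbb P\big[\gap(K,\Theta)>t\big]+\mathbb P[\mathcal E^c].
\end{align*}
\end{corollary}

\begin{proof}
On $\mathcal E$, inequality \eqref{eq:triangle} holds with $\Th=\Theta'$. The pairs $(K,\Theta)$ and $(K,\Theta')$ have the same law. Minkowski's inequality gives the first claim, and a union bound gives the second.
\end{proof}

The experiment may be adaptive, and the sample size enters only through $\mathcal E$.

\subsection{Proof of Theorem~\ref{thm:meta}}
\label{sec:proofmeta}

Each gap is a squared distance between closed loops. The difficulty is that the map from closed loops of $\Th$ to closed loops of $\Theta$ is not globally Lipschitz. We first show that it obeys a Lipschitz bound after large singular values are truncated. We then use a fourth moment estimate to remove the truncation.

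Put $\Delta=\Sigma^{-1/2}(\Theta-\Th)\cQ^{-1/2}$. If $T$ and $T'$ are the closed loops of one controller on $\Th$ and on $\Theta$, then \eqref{eq:T} gives
\begin{equation}\label{eq:resolvent}
T'=T+T\Delta T'=T+T'\Delta T .
\end{equation}
In particular $T'=(I-T\Delta)^{-1}T$. Therefore, if $T$ is stable and $\varepsilon\norm T_\infty<1$, then $T'$ is stable and
\begin{equation}\label{eq:smallgain}
\norm{T'}_p\le\frac{\norm T_p}{1-\varepsilon\norm T_\infty}\qquad(p=2,\infty).
\end{equation}
This proves the sufficient condition stated in the theorem.

From now on $T,T'$ belong to $\Kh$, and $T_K,T_K'$ belong to $K$. We may assume that $K$ stabilizes both plants. Let $T_\star$ be the optimal closed loop of $\Theta$, and set
\[
X=T'-T_\star,\qquad Z=T_K'-T',\qquad D=T_K-T .
\]
Proposition~\ref{prop:moment} in Section~\ref{sec:loops} gives
\begin{equation}\label{eq:gaps}
\norm X_2^2=\gap(\Kh,\Theta),\quad\norm{X+Z}_2^2=\gap(K,\Theta),\quad\norm D_2^2=\gap(K,\Th),\quad
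\norm X_4^2\le\sqrt2\,\norm{T'}_\infty\norm X_2 .
\end{equation}
Let $s=1/(1-\delta)$. The hypothesis says that $1+\varepsilon\norm{T'}_\infty\le s$. Define the truncation $\psi(\sigma)=\sigma/(1+\varepsilon\sigma/s)$, which is $1$-Lipschitz on $[0,\infty)$.

\begin{lemma}\label{lem:truncate}
At every point of the unit circle, $\psi(\sigma_i(Z))\le s^2\sigma_i(D)$ for all $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:resolvent}, $T_K(I+\Delta T_K')=T_K'$ and $(I+T'\Delta)T=T'$. Hence
\[
Z=(I+T'\Delta)\,D\,M,\qquad M:=I+\Delta T_K'=(I+\Delta T')+\Delta Z .
\]
Fix a point of the circle and suppose that $\sigma=\sigma_i(Z)>0$. For $v$ in the span of the first $i$ right singular vectors of $Z$ we have $\norm v\le\norm{Zv}/\sigma$. It follows that
\[
\norm{Zv}\le s\norm{DMv},\qquad\norm{Mv}\le(s/\sigma+\varepsilon)\norm{Zv}.
\]
The first inequality shows that $M$ is injective on this span. On its image, which has dimension $i$, the two inequalities give $\norm{Dy}\ge\norm y/(s^2/\sigma+s\varepsilon)=\norm y\,\psi(\sigma)/s^2$. The min-max characterization of $\sigma_i(D)$ completes the proof.
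\end{proof}

Mirsky's inequality \cite{mirsky} states that $\sum_i(\sigma_i(M_1)-\sigma_i(M_2))^2\le\norm{M_1-M_2}_F^2$ for matrices of the same size. Apply it pointwise to $X$ and $-Z$. Since $\psi$ is $1$-Lipschitz, the triangle inequality and Lemma~\ref{lem:truncate} yield
\begin{equation}\label{eq:upper}
\Big(\int\sum_i\psi(\sigma_i(X))^2\,d\mu\Big)^{1/2}\le\norm{X+Z}_2+s^2\norm D_2 .
\end{equation}

It remains to remove $\psi$ from the left side. Assume $X\ne0$. Draw a pair $(\zeta,i)$ from the probability measure $\sigma_i(X(\zeta))^2\,d\mu/\norm X_2^2$, and let $\sigma=\sigma_i(X(\zeta))$. By \eqref{eq:gaps},
\[
\mathbb E\sigma\le(\mathbb E\sigma^2)^{1/2}=\norm X_4^2/\norm X_2\le\sqrt2\,\norm{T'}_\infty ,
\]
so $\varepsilon\,\mathbb E\sigma/s\le\sqrt2\,\delta$. Jensen's inequality gives
\[
\int\sum_i\psi(\sigma_i(X))^2\,d\mu=\norm X_2^2\;\mathbb E\,(1+\varepsilon\sigma/s)^{-2}\ge\frac{\norm X_2^2}{(1+\sqrt2\,\delta)^2}.
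\]
Together with \eqref{eq:gaps} and \eqref{eq:upper}, this is \eqref{eq:triangle}.\qed

\section{Main Results for the Linear Quadratic Gaussian Problem}
\label{sec:lqg}

Suppose now that the controller sees only $y_t=Cx_t+v_t$, where $v_t\sim\mathcal N(0,\Sigma_v)$ is i.i.d.\ and independent of $w$. The input $u_t$ may depend on $y_0,\dots,y_{t-1}$, and the cost is unchanged. After shifting the indices of $w$, $v$, and $y$ by one step, the loop becomes
\begin{equation}\label{eq:lqg}
\begin{bmatrix}x\\y\end{bmatrix}=\Theta z+\begin{bmatrix}w\\v\end{bmatrix},\qquad u=Ky,\qquad\Theta=\zeta\begin{bmatrix}A&B\\C&0\end{bmatrix}.
\end{equation}
As before, we call this $\Theta$ a state space plant, and we allow any stable $\Theta$ with $\Theta(0)=0$ and any causal $K$. The closed loop is given by \eqref{eq:T} with
\[
\bK=\diag(I,K),\qquad\Sigma=\diag(\Sigma_w,\Sigma_v).
\]
The definitions of $\gap$, $\dist$, $\gamma$, $\Lambda$, $r$, and $\cM$ carry over. For a state space model, $\Kh$ is the Kalman predictor of the model followed by its Riccati gain.

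\begin{theorem}\label{thm:lqg}
Under Assumption~\ref{ass}, Theorems~\ref{thm:meta}, \ref{thm:minimax}, and~\ref{thm:rate} and Corollaries~\ref{cor:proper} and~\ref{cor:bayes} hold for the partially observed problem, with the same constants. In particular, take identity weights, a stabilizable and detectable state space model $\Th$ with $\gamma=\gamma(\Th)$, and $0\le\delta<1$. If $\cU$ contains $\Th$ and lies within distance $\delta/\big(\gamma(5+\frac1\pi\log\gamma)\big)$ of it, then
\[
\sup_{\Theta\in\cU}\gap(\Kh,\Theta)\le C(\delta)\,\cM(\cU).
\]
\end{theorem}

\begin{proof}
The proofs in Section~\ref{sec:lqr} use only \eqref{eq:T} and Propositions~\ref{prop:moment} and~\ref{prop:margin}. These propositions and Theorem~\ref{thm:rate} are proved below for both observation patterns.
\end{proof}

We add two remarks. First, Mania et al.\ \cite{mania} use the output cost $y_t^\top Qy_t+u_t^\top Ru_t$ and estimate the Kalman gain $L$ along with $(A,B,C)$. This version is covered as well. When $A-LC$ is stable, the innovations form of the system is
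\[
y=\zeta C\big(I-\zeta(A-LC)\big)^{-1}\,[L\;\;\zeta B]\begin{bmatrix}y\\\tilde u\end{bmatrix}+e,\qquad\tilde u_t=u_{t+1}.
\]
This is a plant in the sense of Section~\ref{sec:lqr}, with $y$ in the place of $x$ and the innovation $e$ as the noise. The optimal controller for the estimated innovations form is the one studied in \cite{mania}. Our results then compare plants with a common innovation covariance. They do not refer to a choice of state coordinates, and the model may have the wrong order.

Second, Doyle \cite{doyle} showed that LQG controllers can have arbitrarily small gain margins. His example uses weights of rank one. Our guarantee concerns errors measured in the norm of positive definite weights, and it is relative to the best margin that the plant admits.

\section{Theory of Optimal Closed Loops}
\label{sec:loops}

This section proves the two facts used above. The plant $\Theta$ is stabilizable, and it may be fully or partially observed. A \emph{closed loop} means $T(K,\Theta)$ for a stabilizing $K$.

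\begin{proposition}\label{prop:moment}
There is a unique optimal controller. If $T_\star$ is its closed loop and $T=T(K,\Theta)$ is any closed loop, then
\[
\gap(K,\Theta)=\norm{T-T_\star}_2^2,\qquad\norm{T-T_\star}_4^2\le\sqrt2\,\norm T_\infty\norm{T-T_\star}_2 .
\]
\end{proposition}

\begin{proposition}\label{prop:margin}
With $\gamma$ and $\Lambda$ as in \eqref{eq:r}, we have $\norm{T_\star}_\infty\le\gamma\left(5+\frac1\pi\log(\gamma\Lambda)\right)$.
\end{proposition}

For a function $F$ on the unit circle, $F^*$ is its pointwise conjugate transpose. We write $\Pi_+F$ for the part of its Fourier series with powers $\zeta^k$, $k\ge0$, and $\Pi_-F=F-\Pi_+F$. The space $H^2$ consists of the square integrable complex vector functions with $\Pi_-f=0$.

\subsection{Proof of Proposition~\ref{prop:moment}}

We start from the standard affine description of closed loops \cite{youla,wang}, in the form that we need. Let $E_z=[I\;\,0]$ select $x$ from $z$. Let $E_w$ select $w$ from the noise, so that $E_w=I$ in the fully observed case. Define
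\[
G_1=S^{-1}E_z-E_w\Tb,\qquad G_2=S^{-\top}E_w-E_z\Tb^\top .
\]

\begin{lemma}\label{lem:param}
A stable $T$ is a closed loop if and only if $G_1T=E_w$ and, in the partially observed case, $G_2T^\top=E_z$. There are stable $U,V$, with $U^*U=I$ and $VV^*=I$ on the circle, such that for any closed loop $T_1$ the set of all closed loops is $\{T_1+UYV:Y\text{ stable}\}$. Moreover, $UH^2$ is the kernel of $G_1$ in $H^2$. In the partially observed case $V^\top H^2$ is the kernel of $G_2$, and otherwise $V=I$.
\end{lemma}

\begin{proof}
Let $\Kb=\cQ^{1/2}\bK\Sigma^{1/2}$, so that $T=\Kb(I-\Tb\,\Kb)^{-1}$. Since $\Tb(0)=0$, this formula is a bijection of causal matrices, with inverse $\Kb=T(I+\Tb T)^{-1}=(I+T\Tb)^{-1}T$. A causal $\Kb$ comes from a controller exactly when $E_z\Kb=SE_w$ and, in the partially observed case, $\Kb E_w^\top=E_z^\top S$. Substituting the inverse formulas gives the two stated equations.

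The matrix $\Phi=T_1E_w^\top$ is a stable right inverse of $G_1$, so $I-\Phi G_1$ is idempotent. Stable scalar functions form a principal ideal domain \cite{vidyasagar}. Hence $I-\Phi G_1=NN'$ for stable $N,N'$ with $N'N=I$. As $N^*N$ is positive definite on the circle, it has a spectral factorization $O^*O$ with $O$ and $O^{-1}$ stable. Put $U=NO^{-1}$ and $U'=ON'$. Then $U^*U=I$, $G_1U=0$, and $G_1f=0$ implies $f=UU'f$.

In the partially observed case, the same construction for $G_2$ gives $V^\top$ and a stable right inverse $V'$ of $V$. Otherwise let $V=V'=I$. The difference $X$ of two closed loops solves the homogeneous equations, so $X=U(U'XV')V$. Conversely, every $UYV$ solves them.
\end{proof}

Fix any closed loop $T_1$ and put $F=U^*T_1V^*$. Then $\Pi_+F$ is stable, and
\begin{equation}\label{eq:opt}
T_\star:=T_1-U(\Pi_+F)V=(T_1-UFV)+U(\Pi_-F)V
\end{equation}
is a closed loop. Since $U^*T_\star V^*=\Pi_-F$, it is orthogonal to every $UYV$ with $Y$ stable. Thus $\norm T_2^2=\norm{T_\star}_2^2+\norm{T-T_\star}_2^2$ for every closed loop $T$. This proves that $T_\star$ is the unique optimum, and it proves the formula for the gap.

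The fourth moment bound uses a matrix form of the argument of M.~Riesz for even exponents \cite{riesz}.

\begin{lemma}\label{lem:four}
Let $F$ be rational with no poles on the circle, and let $H$ be $\Pi_+F$ or $\Pi_-F$. Then $\norm H_4^2\le\sqrt2\,\norm F_\infty\norm H_2$.
\end{lemma}

\begin{proof}
We have $\norm H_4^2=\norm{H^*H}_2$. Since $H^*H$ is Hermitian, its Fourier coefficients of indices $k$ and $-k$ have the same Frobenius norm. If $H=\Pi_+F$, then $H^*(F-H)$ has only negative powers, so $H^*H$ and $H^*F$ have the same coefficients for $k\ge0$. If $H=\Pi_-F$, they have the same coefficients for $k\le0$. In both cases $\norm{H^*H}_2^2\le2\norm{H^*F}_2^2\le2\norm H_2^2\norm F_\infty^2$.
\end{proof}

Take $T_1=T$ in \eqref{eq:opt}. Then $T-T_\star=U(\Pi_+F)V$ has the same nonzero singular values as $\Pi_+F$, and $\norm F_\infty\le\norm T_\infty$. Lemma~\ref{lem:four} completes the proof.\qed

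\subsection{Proof of Proposition~\ref{prop:margin}}

By \eqref{eq:opt}, we must bound $\Pi_-F$ in the supremum norm. The projection $\Pi_-$ is unbounded in this norm, but it loses only a logarithm when $U$ and $V$ vary slowly. Say that a stable $U$ with $\norm U_\infty\le1$ has \emph{memory at most} $m\ge1$ if
\[
\Big\lVert\frac{U(\zeta)-U(a)}{\zeta-a}\,e\Big\rVert_2^2\le2m\qquad\text{for all }|a|\le1\text{ and all complex unit vectors }e .
\]

\begin{lemma}\label{lem:memory}
Let $T_1$ be a closed loop and let $m=\norm{T_1}_\infty\Lambda$. The matrices $U$ and $V^\top$ of Lemma~\ref{lem:param} have memory at most $m$.
\end{lemma}

\begin{proof}
Write $G=G_1$ and $\Phi=T_1E_w^\top$, so that $G\Phi=I$ and $\norm\Phi_\infty\le\norm{T_1}_\infty$. By the definition of $\Lambda$, we have $\norm{G(\zeta)/\zeta-G(a)/a}\le\Lambda|\zeta-a|$ for $\zeta$ and $a$ on the circle.

Let $f_a=(U-U(a))e/(\zeta-a)$. This is an $H^2$-valued analytic function of $a$ near the closed disc, so by the maximum principle it suffices to treat $|a|=1$. For $|a|<1$, the function $U^*f_a=(e-U^*U(a)e)/(\zeta-a)$ has only negative powers. Hence $f_a$ is orthogonal to $UH^2=\ker G$, and by continuity this also holds for $|a|=1$. Therefore $\norm{f_a}_2\le\norm f_2$ for every $f\in H^2$ with $Gf=Gf_a$.

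Let $|a|=1$ and $v=U(a)e$. Then $\norm v=1$ and $G(a)v=0$. So $Gf_a=-Gv/(\zeta-a)$ is analytic in the disc and bounded by $\Lambda$. Put $t=1-1/m$ and $\chi=(1-t)/(1-t\bar a\zeta)$, and choose
\[
f=-\frac{1-\chi}{\zeta-a}\,v-\chi\,\Phi\,\frac{Gv}{\zeta-a}.
\]
As $\chi(a)=1$, we have $f\in H^2$, and clearly $Gf=Gf_a$. On the circle, the first term has norm $t/|1-t\bar a\zeta|$ and the second has norm at most $m(1-t)/|1-t\bar a\zeta|$. Thus
\[
\norm{f_a}_2^2\le\frac{(t+1)^2}{1-t^2}=2m-1 .
\]
The same argument applies to $V^\top$, with $G_2$ and its right inverse $T_1^\top E_z^\top$. The case $V=I$ is trivial.
\end{proof}

\begin{lemma}\label{lem:log}
If $U$ and $V^\top$ have memory at most $m$ and $Y$ is stable, then
\[
\norm{\Pi_-(U^*YV^*)}_\infty\le\Big(3+\frac1\pi\log m\Big)\norm Y_\infty .
\]
\end{lemma}

\begin{proof}
Assume $\norm Y_\infty=1$. Let $F=U^*YV^*$ have Fourier coefficients $F_k$, and fix $|a|=1$. For $0\le t<1$ put
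\[
p(t)=\sum_{k\ge1}F_{-k}(t\bar a)^k=\int F\,\frac{t\bar a\zeta}{1-t\bar a\zeta}\,d\mu ,
\]
so that $p(t)\to(\Pi_-F)(a)$ as $t\to1$. The Taylor coefficients of $(1-\zeta)^{-1/2}$ satisfy $\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$ for $k\ge1$. By Parseval's identity,
\[
\norm{p(t)}\le\int\frac{d\mu}{|1-t\zeta|}\le1+\frac1\pi\log\frac1{1-t^2}.
\]

Next, $p'(t)=\int F\,\bar a\zeta\,(1-t\bar a\zeta)^{-2}d\mu$. The kernel has only positive powers, so we may subtract from $F$ the analytic function $U(ta)^*Y\,V(ta)^*$. The difference is
\[
(U-U(ta))^*YV^*+U(ta)^*Y(V-V(ta))^* .
\]
Test against unit vectors on both sides, and note that $|1-t\bar a\zeta|=|\zeta-ta|$ on the circle. The Cauchy--Schwarz inequality and the memory bound give
\[
\norm{p'(t)}\le2\sqrt{2m}\,\Big(\int\frac{d\mu}{|\zeta-ta|^2}\Big)^{1/2}=\frac{\sqrt{8m}}{\sqrt{1-t^2}} .
\]
Choose $t$ with $1-t^2=1/(8m)$, and integrate $p'$ from $t$ to $1$. We obtain
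\[
\norm{(\Pi_-F)(a)}\le1+\frac1\pi\log(8m)+\sqrt{8m}\,\arcsin\frac1{\sqrt{8m}} .
\]
The last term is at most $1.03$, and $\frac1\pi\log8<0.67$.
\end{proof}

Let $T_1$ be a closed loop and let $g=\norm{T_1}_\infty$. In the last expression of \eqref{eq:opt}, the first term has norm at most $2g$. By Lemmas~\ref{lem:memory} and~\ref{lem:log}, the second has norm at most $g\,(3+\frac1\pi\log(g\Lambda))$. Since $T_\star$ does not depend on $T_1$, we may let $g$ decrease to $\gamma$.\qed

\section{Related Work}
\label{sec:related}

The quadratic rate of Mania et al.\ \cite{mania} was sharpened for LQR by Simchowitz and Foster \cite{simchowitz} and by Perdomo et al.\ \cite{perdomo}. Their bounds hold for errors of order $\norm P^{-5}$ and $\norm P^{-3}$ respectively, where $P$ is the Riccati solution. To compare, take identity weights and let $L=A+BK_\star$. The Riccati equation gives $T_\star^*T_\star=P(I-\zeta L)^{-1}+(I-\zeta L)^{-*}P-P$ on the circle. Hence $\gamma\le\norm{T_\star}_\infty\le2\norm P$, and our radius is at least of order $1/\norm P$ up to a logarithm. For LQG, robust methods with guarantees under dynamic errors were given by Zheng et al.\ \cite{zheng} and Zhang et al.\ \cite{zhang}. Both papers describe a tradeoff between the fast rate and robustness. All of these perturbation results bound the gap of one particular design.

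The closest results on optimality are statistical. Wagenmaker et al.\ \cite{wagenmaker} proved that certainty equivalence is instance optimal for LQR at large sample sizes. Lee et al.\ \cite{lee} proved a corresponding lower bound for LQG, for controllers with uniformly bounded closed loops and after an instance dependent burn-in. Tu and Recht \cite{tu} compared model-based and model-free methods asymptotically. Fujinami et al.\ \cite{fujinami} studied the controller that minimizes the worst-case gap over a confidence set, which is our benchmark. Their sufficient burn-in for certainty equivalence scales as $\norm P^{10}$, and the one for robust control can be much smaller. The optimality results just cited identify the asymptotic risk of standard estimators, which we do not. Ours give a multiplicative comparison on every set and under every prior, from nearly the radius at which robust stabilization becomes possible.

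The $\mathcal H_\infty$ performance of $\mathcal H_2$ controllers was studied by Zhou \cite{zhou}. A version of Proposition~\ref{prop:margin} with a factor proportional to the order of the plant follows from \eqref{eq:opt} and Glover's bound by twice the sum of the Hankel singular values \cite{glover}. Our factor does not depend on the order. The constant $1/\pi$ is that of Landau's bound for partial sums of bounded power series \cite{landau}, and the first estimate in Lemma~\ref{lem:log} is his computation. Formula \eqref{eq:opt} and the identity for the gap are classical \cite{youla,zdg}. The exchangeability step in Corollary~\ref{cor:bayes} is standard in the analysis of posterior sampling \cite{russo}, and Corollary~\ref{cor:proper} uses the usual projection of an improper estimator onto the model class.

\section{Conclusion}
\label{sec:conclusion}

For LQ control with errors measured in the norm of the weights, the minimax gap of any uncertainty set within a fixed fraction of the radius $r$ equals the gap of certainty equivalence up to a constant. Among LTI designs, a larger gain from robustness requires errors within a logarithmic factor of the small gain limit, or beyond it. Several questions remain. We proved sharpness only for LQR, and we do not know the best factor $C(\delta)$ as $\delta$ approaches one. We also do not know whether the exponent two in Proposition~\ref{prop:real} is optimal. Finally, it would be useful to have a triangle inequality for uncertainty that is large in directions that the weights barely see.

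\appendix

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\subsection{Part (a)}

We build a plant with $n$ slowly unstable modes on geometrically spaced time scales. The optimal closed loop gains an equal amount at $\zeta=1$ from almost every scale. Fix $h>0$ and let $n\to\infty$. Implicit constants may depend on $h$.

\paragraph{Two Blaschke products.}
For $k=1,\dots,n$ let
\[
\alpha=n^{-2},\qquad a_k=\alpha e^{-2hk},\qquad\zeta_k=\frac{1-a_k}{1+a_k},\qquad\lambda_k=\frac1{\zeta_k}.
\]
With $\omega=(1-\zeta)/(1+\zeta)$, define
\[
\beta=\prod_{j=1}^n\frac{\omega-a_j}{\omega+a_j},\qquad\phi=\prod_{j=1}^n\frac{\omega-e^{-h}a_j}{\omega+e^{-h}a_j}.
\]
Both are stable and have modulus one on the circle. Let $\beta_k$ be $\beta$ without its $k$th factor. At $\zeta_k$ we have $\omega=a_k$, and the $j$th factors of $\beta$ and $\phi$ equal $\tanh(h(j-k))$ and $\tanh(h(j-k+\frac12))$. Hence $|\beta_k(\zeta_k)|\ge\prod_{i\ge1}\tanh^2(hi)>0$, and
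\[
q_k:=\frac{\phi(\zeta_k)}{\beta_k(\zeta_k)}=\tanh\frac h2\;\prod_{i=1}^{n-k}\frac{\tanh(h(i+\frac12))}{\tanh(hi)}\;\prod_{i=1}^{k-1}\frac{\tanh(h(i-\frac12))}{\tanh(hi)}>0 .
\]
As $k$ and $n-k$ grow, $q_k$ tends to a limit $q(h)$. The addition formulas give
\[
q(h)=\tanh\frac h2\;\prod_{i\ge1}\frac{1-\sinh^2(h/2)/\sinh^2(hi)}{1+\sinh^2(h/2)/\cosh^2(hi)}
\ge\frac2\pi\tanh\frac h2\;\exp\Big(-\frac{\sinh^2(h/2)}h\Big).
\]
Here we used $\sinh(hi)\ge2i\sinh(h/2)$, the Wallis product $\prod_i(1-\frac1{4i^2})=\frac2\pi$, and $\sum_{i\ge1}\cosh^{-2}(hi)\le1/h$. Thus $\liminf_{h\to0}q(h)/h\ge1/\pi$. We fix $h$ such that $q(h)/h>1/(\pi\delta)$.

On the circle $\beta^*\phi=\phi/\beta$, whose poles in the disc are the points $\zeta_k$. Its projection $\Pi_-$ is the sum of its principal parts at these poles, each of which vanishes at $\zeta=\infty$, that is, at $\omega=-1$:
\[
\Pi_-(\beta^*\phi)=\sum_k2a_kq_k\Big(\frac1{\omega-a_k}+\frac1{1+a_k}\Big).
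\]
At $\zeta=1$ we have $\omega=0$, so
\begin{equation}\label{eq:large}
|\Pi_-(\beta^*\phi)(1)|=\sum_k\frac{2q_k}{1+a_k}\ge(2q(h)-o(1))\,n .
\end{equation}

\paragraph{The model.}
Let $b=a_n/n^3$, $\Gamma=n/b$, $p=1/(1-(1-\alpha)\zeta)$, and $c_k=-n\phi(\zeta_k)/p(\zeta_k)$. The model has state coordinates $x_0,\dots,x_n$, a scalar input, and the one-step dynamics
\[
x_0^+=(1-\alpha)x_0+w_0,\qquad x_k^+=\lambda_kx_k+c_kx_0+bu+w_k\quad(1\le k\le n).
\]
Since $0<1/p(\zeta_k)\le3\alpha$, we have $|c_k|\le3/n$, and so $\norm{[\widehat A\;\,\widehat B]}\to1$. Also $\Gamma=n^4/a_n$ and $\log\Gamma=(2h+o(1))n$. The equation $G_1T=I$, which characterizes closed loops, reads
\begin{equation}\label{eq:example}
x_0=p\,w_0,\qquad x_k=\frac{\zeta(c_kp\,w_0+bu)+w_k}{1-\lambda_k\zeta}.
\end{equation}

Consider the response
\[
u=\Gamma\phi\,w_0-\frac1b\sum_{j=1}^n\lambda_j\frac{\beta_j}{\beta_j(\zeta_j)}\,w_j .
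\]
It makes the numerator of $x_k$ vanish at $\zeta_k$, so it defines a closed loop. Its input row has norm at most $(\Gamma^2+O(n)/b^2)^{1/2}=(1+o(1))\Gamma$. The row of $x_0$ has norm at most $n^2$. On the circle, each numerator in \eqref{eq:example} has norm $O(n)$, and $|1-\lambda_k\zeta|\ge2a_n$. So the remaining rows together have norm $O(n^{3/2}/a_n)=o(\Gamma)$. Using Proposition~\ref{prop:margin} for the second bound, we conclude that
\begin{equation}\label{eq:gammaupper}
\gamma(\Th)\le(1+o(1))\Gamma,\qquad\norm{T_\star}_\infty\le\frac1{r(\Th)}\le\Big(\frac{2h}\pi+o(1)\Big)n\Gamma ,
\end{equation}
where $T_\star=T(\Kh,\Th)$.

\paragraph{The optimal closed loop.}
Now let $(x_0,\dots,x_n,u)$ denote the column of $T_\star$ that corresponds to $w_0$. Stability of $x_k$ in \eqref{eq:example} forces $u(\zeta_k)=\Gamma\phi(\zeta_k)$. Hence $(u-\Gamma\phi)/\beta$ is stable, and $\Pi_-(\beta^*u)=\Gamma\,\Pi_-(\beta^*\phi)$.

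For any $j\ge0$, we obtain another closed loop by adding $\zeta^j\beta$ to $u$ and $b\zeta^{j+1}\beta/(1-\lambda_k\zeta)$ to each $x_k$ with $k\ge1$. The optimum is orthogonal to all these changes. On the circle the conjugate of $\zeta/(1-\lambda_k\zeta)$ is $1/(\zeta-\lambda_k)$, so orthogonality says that
\[
\Pi_+\big(\beta^*(u+e)\big)=0,\qquad e:=b\sum_{k=1}^n\frac{x_k}{\zeta-\lambda_k}.
\]
Therefore
\[
\beta^*(u+e)=\Gamma\,\Pi_-(\beta^*\phi)+\Pi_-(\beta^*e).
\]
The function $e$ is stable, and $\norm e_\infty\le b\sqrt n\,\norm{T_\star}_\infty/(2a_n)=O(n^{-3/2}\Gamma)$. Since $\norm{d\beta/d\zeta}_\infty\le\sum_k1/a_k\le n/a_n$, the function $\beta$ has memory at most $(n/a_n)^2$. Lemma~\ref{lem:log} gives $\norm{\Pi_-(\beta^*e)}_\infty=O(n)\norm e_\infty=o(\Gamma)$. By \eqref{eq:large},
\[
\sigma:=\norm{T_\star(1)}\ge|u(1)|\ge(2q(h)-o(1))\,n\Gamma .
\]
By \eqref{eq:gammaupper} and the choice of $h$, we get $1/\sigma\le\delta\,r(\Th)$ for large $n$. Since $\sigma\le1/r(\Th)$ and $\sigma\to\infty$, we also have $\gamma(\Th)\to\infty$.

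\paragraph{The destabilizing error.}
Let $L=\widehat A+\widehat B\Kh$. The matrix $T_\star(1)=\left[\begin{smallmatrix}I\\\Kh\end{smallmatrix}\right](I-L)^{-1}$ is real. Choose real unit vectors with $T_\star(1)v=\sigma v'$, and put $[A\;\,B]=[\widehat A\;\,\widehat B]+vv'^\top/\sigma$. This plant is at distance $1/\sigma$ from the model. The nonzero vector $\xi=(I-L)^{-1}v$ satisfies $(A+B\Kh)\xi=L\xi+v=\xi$, so $\Kh$ does not stabilize it.

Finally, $\delta\,r(\Th)\le1/(3\gamma(\Th))$ for large $n$. Take $K$ with $\norm{T(K,\Th)}_\infty\le2\gamma(\Th)$. By \eqref{eq:smallgain}, its cost is at most $9J(K,\Th)$ on the whole ball, so the minimax gap is finite.\qed

\subsection{Part (b)}

Let the scalar model be $\widehat A=\widehat B=0$. Then $\Kh=0$, $r(\Th)=1/5$, and a static gain $k$ has $\gap(k,\Th)=k^2$. Let $\Theta$ have $A=B=t$, where $t\to0$. Its Riccati solution is $P=1+O(t^2)$, and its optimal gain is $k_\star=-t^2P/(1+t^2P)$. The cost difference formula \cite[Lemma~12]{fazel} gives, for stabilizing $k$,
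\[
\gap(k,\Theta)=\frac{(1+t^2P)(k-k_\star)^2}{1-t^2(1+k)^2}.
\]
On $\cU=\{\Th,\Theta\}$, the worst-case gap of $\Kh$ is $(1+o(1))t^4$. That of $k=k_\star/2$ is $(\frac14+o(1))t^4$.\qed

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

The argument covers both observation patterns. The hypothesis implies $\varepsilon\gamma_\star\le1/50$. By \eqref{eq:smallgain}, with the roles of the plants exchanged, $\Th$ is stabilizable and $\hat\gamma:=\gamma(\Th)\le\frac{50}{49}\gamma_\star$. Let $T$, $T'$, $\Delta$, and $X$ be as in Section~\ref{sec:proofmeta}. Proposition~\ref{prop:margin} gives $\delta:=\varepsilon\norm T_\infty\le0.103<1/9$, so $\Kh$ stabilizes $\Theta$.

We first bound $\norm T_4$. Apply \eqref{eq:opt} to the model, with a closed loop $T_1$ of norm $g$. It gives $T=T_\perp+UHV$, where $H=\Pi_-F$ and
\[
T_\perp=(I-UU^*)T_1+UU^*T_1(I-V^*V).
\]
The two terms of $T_\perp$ have orthogonal ranges, so $\norm{T_\perp}_\infty\le\sqrt2g$ and $\norm{T_\perp}_4^2\le\sqrt2g\norm{T_\perp}_2$. Lemma~\ref{lem:four} gives $\norm H_4^2\le\sqrt2g\norm H_2$. Since $U^*T_\perp V^*=0$, we have $\norm{T_\perp}_2^2+\norm H_2^2=\norm T_2^2$. Thus $\norm T_4^2\le2\sqrt2g(\norm{T_\perp}_2+\norm H_2)\le4g\norm T_2$. Letting $g$ decrease to $\hat\gamma$,
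\begin{equation}\label{eq:Tfour}
\norm T_4^2\le4\hat\gamma\norm T_2 .
\end{equation}

Next let $G_1,G_2$ belong to the model. By Lemma~\ref{lem:param}, the corresponding matrices of $\Theta$ are $G_1(I-T\Delta)$ and $G_2(I-\Delta T)^\top$, the latter being needed only under partial observation. Since $X$ solves the homogeneous equations for $\Theta$, the matrix $(I-T\Delta)X(I-\Delta T)$ solves those for $\Th$. It is therefore orthogonal to $T$. Also $\norm X_2^2=\langle T',X\rangle$, because the optimal closed loop of $\Theta$ is orthogonal to $X$. Hence
\[
\norm X_2^2=\big\langle T'-(I-T\Delta)^*\,T\,(I-\Delta T)^*,\;X\big\rangle .
\]
The first argument equals
\[
T\Delta(I-T\Delta)^{-1}T+\Delta^*T^*T+TT^*\Delta^*-\Delta^*T^*TT^*\Delta^* .
\]
H\"older's inequality and \eqref{eq:Tfour} give
\[
\norm X_2\le\Big(\frac1{1-\delta}+2+\delta\Big)\varepsilon\norm T_4^2\le13\,\varepsilon\hat\gamma\norm T_2 .
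\]
Since $T=(I-T\Delta)T'$, we have $\norm T_2\le\frac{10}9\norm{T'}_2$, and so $\norm X_2\le15\,\varepsilon\gamma_\star\norm{T'}_2$. Finally, $\norm{T'}_2^2=J_\star(\Theta)+\norm X_2^2$ and $225(\varepsilon\gamma_\star)^2\le0.09$. Rearranging gives $\norm X_2^2\le250(\varepsilon\gamma_\star)^2J_\star(\Theta)$.\qed

\section{Proof of Proposition~\ref{prop:real}}
\label{app:real}

Let $K$ be the given controller, let $t=1+\rho/(2b)$, and let $T=T(K,t\Th)$. For real unit vectors $v,v'$ and real $|\tau|\le\rho/2$, the plant $t\Th+\tau\zeta vv'^\top$ is within distance $\rho$ of $\Th$. Its closed loop $T'$ is therefore stable. Put $f=\zeta v'^\top Tv$. By \eqref{eq:resolvent},
\[
(1-\tau f)(1+\tau\zeta v'^\top T'v)=1 ,
\]
so $1-\tau f$ has no zeros in the disc. Hence $\rho f/2$ vanishes at $0$ and omits all real values of modulus at least one.

The map $\omega\mapsto2\omega/(1+\omega^2)$ sends the disc conformally onto the complement of those values. By the Schwarz lemma, $\rho|f(\zeta)|/2\le2|\zeta|/(1-|\zeta|^2)$. Taking the supremum over $v$ and $v'$ bounds the real and imaginary parts of $T(\zeta)$, and we get
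\[
\norm{T(\zeta)}\le\frac8{\rho(1-|\zeta|^2)}\qquad(|\zeta|<1).
\]
Since $t\Th(\zeta/t)=\Th(\zeta)$, the function $T(\zeta/t)$ is the closed loop of the controller $K(\zeta/t)$ on $\Th$. As $1-t^{-2}\ge\rho/(2b+\rho)$, its supremum norm is at most $8(2b+\rho)/\rho^2$.\qed

\end{document}
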